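# A SHORT PROOF OF THE REGRET AND SAFETY GUARANTEES FOR PRICING WITH INVALID INSTRUMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the two statistical guarantees of *Robust Pricing Policy Improvement with Invalid Instrumental Variables* (Anonymous, 2027). The first bounds the regret of a max–min pricing policy. The second shows that a safe policy attains a target revenue gain up to a vanishing error. The original proofs compare sample and population ambiguity sets, and then establish a convergence rate for an estimated sensitivity radius. We show that neither step is needed. After a change of basis, every matrix that must be inverted is close to the identity, so the estimation error can be read off from the formula defining the estimator. The safety guarantee then follows by evaluating one fixed policy at one radius. We obtain both theorems for the same estimators, under the same assumptions and at the same rates, including growing sieves and ill-posed designs.

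## 1 INTRODUCTION

### 1.1 BACKGROUND AND MOTIVATION

When past prices respond to unrecorded demand shocks, a seller can try to recover the demand function with an instrumental variable. If the instrument is only approximately exogenous, the data determine a set of demand functions rather than a single one. Anonymous (2027), henceforth *the source paper*, proposes two policies for this setting. The *robust policy* maximizes the smallest revenue gain over that set at a given violation radius. The *safe policy* enlarges the radius until the guaranteed gain falls to a target $\delta$.

The main results of the source paper, its Theorems 3 and 4, give rates for these two policies. Their proofs are long for two reasons. First, the ambiguity set is an estimated and possibly very elongated ellipsoid of growing dimension. Second, the safe policy uses a radius chosen from the data.

### 1.2 CONTRIBUTIONS

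We prove both theorems by attaching to each policy a nonincreasing affine function of one variable, which we call its *line*. The simplifications are as follows.

(i) **Regret without Sample Ambiguity Sets:** We normalize the demand basis by the projected Gram matrix. The intercept and slope of each line then come from products of bounded matrices, and their errors follow from the triangle inequality. This replaces Lemma 1 of the source paper, including its compactness and feasibility arguments for the sample set, its uniform bound on the sample criterion, and its nested set inclusions.

(ii) **Safety without Convergence of the Radius:** A one-sided bound on a single estimated line certifies the selected policy. The source paper instead uses its Theorem 2 and Lemmas 2–4, which pass through an intermediate population radius, a growth bound for the max–min value, and a two-sided rate for the estimated radius. We need none of these three ingredients.

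(iii) **One Exponential Inequality:** The only non-elementary result we cite is the matrix Bernstein inequality, which the source paper also uses. Its separate bounded-differences argument is not needed. No result of the source paper is assumed.

### 1.3 RELATED WORK

**Policy Improvement under Confounding.** Kallus & Zhou (2018) optimize worst-case improvement over a baseline, and Armstrong & Kolesár (2021) study approximately valid moment conditions. Lin & Syrgkanis (2026) obtain local improvement guarantees from valid instruments that do not identify the response. These works concern different estimators. The only earlier proof of the present theorems that we know is in the source paper. We keep several of its ideas: the convexity argument for the sieve error (its Equation (51)), the covering of the policy class, the Cauchy–Schwarz bound in its Equation (72), the use of zero demand to bound the radius, and the comparison with a sieve approximant in its Equation (76).

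**Sieve Instrumental Variable Regression.** Chen & Christensen (2013; 2018) use the invariance of series two-stage least squares to orthonormalize both bases, and then apply matrix concentration. Our normalization is a variant of this standard device, in which the *projected* demand basis is made orthonormal.

**Robust Optimization and Satisficing.** The formula for minimizing a linear function over an ellipsoid is classical (Ben-Tal & Nemirovski, 1999). Maximizing a radius subject to a target is related to the safety-first rule of Roy (1952) and the breakdown analysis of Masten & Poirier (2020). Saday et al. (2025) bound such a critical radius through confidence bounds on the objective in a bandit problem, which is similar in spirit to our one-sided comparison.

## 2 PRELIMINARIES

### 2.1 PRICING MODEL

We observe $n$ independent copies of $(X,Z,P,Y)$, consisting of features, an instrument, a price and demand. The pairs $(X,P)$ and $(X,Z)$ take values in compact rectangles $\mathcal D_f$ and $\mathcal D_g$. Demand is $Y=f_0(X,P)+\epsilon$, where $\mathbb E[\epsilon\mid X,Z]$ need not vanish. A policy $\pi\in\Pi$ maps features to a fixed bounded price interval, and $\pi_0$ is the baseline. Revenue under a demand function $f$ is
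$$V_f(\pi)=\mathbb E[\pi(X)f\{X,\pi(X)\}].$$

We write $E_n$ for the sample mean and $\|\cdot\|$ for the Euclidean or operator norm. Constants $c,C>0$ do not depend on $n$ or on the sieve dimensions, and may change from line to line.

### 2.2 AMBIGUITY SET AND BENCHMARKS

Let $\phi(x,p)\in\mathbb R^K$ and $\psi(x,z)\in\mathbb R^L$ be deterministic bases whose dimensions may grow with $n$. Let $\mathcal T_L$ be the span of the entries of $\psi$. Define
$$f_\beta=\phi^\top\beta,\qquad g_\beta=\mathbb E[Y-f_\beta(X,P)\mid X,Z],$$
$$h_\pi=\pi(X)\phi\{X,\pi(X)\}-\pi_0(X)\phi\{X,\pi_0(X)\},\qquad a_\pi=\mathbb E h_\pi .$$
Then $V_{f_\beta}(\pi)-V_{f_\beta}(\pi_0)=a_\pi^\top\beta$. At radius $\rho$, the worst-case improvement and the max–min regret are
$$m(\pi,\rho)=\min_{\beta:\ \|g_\beta\|_{L^2}\le\rho}a_\pi^\top\beta,\qquad \mathrm{Reg}_{\rm mm}(\pi;\rho)=\max_{\pi'\in\Pi}m(\pi',\rho)-m(\pi,\rho).$$
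For a fixed target $\delta>0$, let $\rho_{\rm gain}(\delta)$ be the largest $\rho$ such that $\max_\pi m(\pi,\rho)\ge\delta$. This is $\rho_{\rm gain,K}(\delta)$ in the source paper. As there, statements involving it presuppose that it exists.

## 3 METHODOLOGY

### 3.1 THE ROBUST AND SAFE POLICIES

Put $Q=\mathbb E[\psi\psi^\top]$, $A=\mathbb E[\psi\phi^\top]$ and $y=\mathbb E[\psi Y]$. Define
$$G=A^\top Q^{-1}A,\qquad \bar\beta=G^{-1}A^\top Q^{-1}y,\qquad q=y^\top Q^{-1}y-\bar\beta^\top G\bar\beta. \tag{1}$$
Equivalently, $q=(y-A\bar\beta)^\top Q^{-1}(y-A\bar\beta)\ge0$. The *line* of a policy $\pi$ is
$$\ell_\pi(t)=a_\pi^\top\bar\beta-t\sigma_\pi,\qquad\text{where }\ \sigma_\pi=\|G^{-1/2}a_\pi\|. \tag{2}$$
Set $\beta_\pi(t)=\bar\beta-tG^{-1}a_\pi/\sigma_\pi$, with $\beta_\pi(t)=\bar\beta$ when $a_\pi=0$. Then $a_\pi^\top\beta_\pi(t)=\ell_\pi(t)$.

A hat means that $\mathbb E$ is replaced by $E_n$, and $\hat\beta$ denotes the sample version of $\bar\beta$. Algorithm 1 of the source paper computes
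$$\widehat M(r)=\max_{\pi\in\Pi}\hat\ell_\pi\big(\sqrt{r^2-\hat q}\big)$$
and a maximizer $\hat\pi(r)$. The **robust policy** is $\hat\pi(\rho)$. The **safe policy** is $\hat\pi(\hat\rho)$, where $\hat\rho$ solves $\widehat M(\hat\rho)=\delta$ in $[\sqrt{\hat q},\sqrt{E_nY^2}]$. Either policy defaults to $\pi_0$ when it is undefined.

### 3.2 NORMALIZED BASES

Replace $\psi$ by $U\psi$ and $\phi$ by $T\phi$, for invertible matrices $U$ and $T$. Then $G$, $\bar\beta$ and $a_\pi$ become $TGT^\top$, $T^{-\top}\bar\beta$ and $Ta_\pi$, and likewise in the sample. Thus $q$, $\sigma_\pi$, $\ell_\pi$, the functions $f_{\beta_\pi(t)}$, and their sample versions are unchanged. So are $m$ and both estimated policies.

We call the bases obtained from $U=Q^{-1/2}$ and $T=G^{-1/2}$ *normalized*. In these bases,
$$Q=I,\qquad G=A^\top A=I,\qquad \bar\beta=A^\top y,\qquad \sigma_\pi=\|a_\pi\|,\qquad \|\bar\beta\|^2\le\|y\|^2\le\mathbb EY^2, \tag{3}$$
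where the last step is Bessel's inequality. The normalization is used only in the analysis.

## 4 THEORETICAL RESULTS

The following conditions, stated at a radius $\rho$, are contained in Assumptions 2 and 3 of the source paper. Its Hölder conditions are needed only through the approximation errors $b_L$ and $\alpha_K$, so we omit them. The constants $\tau$ and $\zeta$ always refer to the original bases.

**Assumption 1.**

(i) The eigenvalues of $\mathbb E[\phi\phi^\top]$ and $Q$ lie in $[c,C]$, and $\lambda_{\min}(G)=\tau^{-2}>0$, where $\tau$ may diverge. Also, $\mathbb EY^2\le B^2$ for a constant $B$.

(ii) We have $s^2:=\rho^2-q\ge c_0$ for a constant $c_0>0$, with $s>0$, and
$$\sup_{\pi\in\Pi}\ \inf_{g\in\mathcal T_L}\|g_{\beta_\pi(s)}-g\|_\infty\le b_L\to0 .$$

(iii) With $\zeta^2=\sup_{\mathcal D_g}\|\psi\|^2+\sup_{\mathcal D_f}\|\phi\|^2$, we have $\tau^2\zeta^2\sqrt{\log n/n}\to0$ and $\tau\zeta b_L^2\to0$.

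(iv) The class $\Pi=\{\pi_\vartheta:\vartheta\in\Theta\}$ contains $\pi_0$, and $\Theta\subset\mathbb R^d$ is compact with fixed $d$ and bounded diameter. Almost surely, $(X,\pi(X))\in\mathcal D_f$ and $\|h_{\pi_\vartheta}-h_{\pi_{\vartheta'}}\|\le CK^\nu\|\vartheta-\vartheta'\|$, where $\nu\ge0$ is fixed.

The vector $\beta_\pi(s)$ in (ii) is the worst-case coefficient $\boldsymbol\beta^{\rm wc}_\pi$ of the source paper.

**Theorem 1** (Anonymous, 2027, Theorem 3)**.** *If Assumption 1 holds at a fixed radius $\rho$, then*
$$\mathrm{Reg}_{\rm mm}\{\hat\pi(\rho);\rho\}=O_p\Big(\tau^2\zeta^2\sqrt{\tfrac{\log n}{n}}+\tau\zeta b_L^2\Big).$$

**Theorem 2** (Anonymous, 2027, Theorem 4)**.** *Fix $\delta>0$ and let Assumption 1 hold at $\rho=\rho_{\rm gain}(\delta)$. Suppose that $\|\mathbb E[\epsilon\mid X,Z]\|_{L^2}\le\rho$, and that $\inf_\beta\|f_\beta-f_0\|_\infty\le\alpha_K$ with $\tau\zeta\alpha_K\to0$. Then*
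$$V_{f_0}\{\hat\pi(\hat\rho)\}-V_{f_0}(\pi_0)\ge\delta-O_p\Big(\tau^2\zeta^2\sqrt{\tfrac{\log n}{n}}+\tau\zeta(b_L^2+\alpha_K)\Big).$$

Appendix A contains the complete proofs. Theorem 1 holds because each line approximates the worst-case improvement of its policy and is estimated uniformly well. For Theorem 2, the line of a policy that achieves $\delta$ must fall at rate at least $\delta/B$. A small decrease in $t$ therefore absorbs its estimation error. The safe policy has the estimated line that stays at or above $\delta$ longest, so it inherits this guarantee.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model.

## A PROOFS

Throughout, Assumption 1 holds and $n$ is large. Write
$$\omega_n=\zeta\sqrt{\log n/n},\qquad s_-=s-b_L^2/s\ \in\ [\sqrt{c_0}/2,\ s].$$
In the original bases, Bessel's inequality gives $G\preceq\mathbb E[\phi\phi^\top]$, so $\tau\ge c$. Taking traces in Assumption 1(i) gives $\zeta^2\ge c(K+L)$. Bounded prices give $\|h_\pi\|\le C\zeta$. Together with Assumption 1(iii), these facts yield
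$$\omega_n\le C\tau\omega_n\to0,\qquad K+L\le n,\qquad \sup_{\pi\in\Pi}(1+\sigma_\pi)\le C\tau\zeta. \tag{4}$$

### A.1 PROOF OF THEOREM 1

We begin with one lemma for the population and one for the sample.

**Lemma 1** (Population lines)**.** *For every $\pi\in\Pi$:*

*(a) if $\|g_\beta\|_{L^2}^2\le q+t^2$ with $t\ge0$, then $a_\pi^\top\beta\ge\ell_\pi(t)$;*

*(b) $\ell_\pi(s)\le m(\pi,\rho)\le\ell_\pi(s_-)$.*

*Proof.* Use normalized bases, and let $D(\beta)$ be the $L^2$ distance from $g_\beta$ to $\mathcal T_L$. The projection of $g_\beta$ onto $\mathcal T_L$ has coordinates $\mathbb E[\psi g_\beta]=y-A\beta$. By Pythagoras and (3),
$$\|g_\beta\|_{L^2}^2=\|y-A\beta\|^2+D(\beta)^2=q+\|\beta-\bar\beta\|^2+D(\beta)^2. \tag{5}$$
Under the hypothesis of (a), this gives $\|\beta-\bar\beta\|\le t$, and Cauchy–Schwarz proves (a). Taking $t=s$ gives the lower bound in (b).

The function $D$ is convex, since it is the norm of an affine function of $\beta$. By Assumption 1(ii), it is at most $b_L$ at both $\beta_\pi(s)$ and $\beta_{\pi_0}(s)=\bar\beta$. It is therefore at most $b_L$ at the intermediate point $\beta_\pi(s_-)$. Since $s_-^2\le ss_-=s^2-b_L^2$, Equation (5) gives $\|g_{\beta_\pi(s_-)}\|_{L^2}\le\rho$. Thus the feasible set defining $m$, which is compact by (5), contains $\beta_\pi(s_-)$. Evaluating the objective there gives the upper bound. □

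**Lemma 2** (Sample lines)**.** *There are positive random variables $e_n=O_p(\tau\omega_n)$ such that, with probability tending to one, $\hat Q$ and $\hat G$ are invertible, $|\hat q-q|\le e_n$, and*
$$|\hat\ell_\pi(t)-\ell_\pi(t)|\le e_n(1+t)(1+\sigma_\pi)\qquad\text{for all }\pi\in\Pi\text{ and }t\ge0. \tag{6}$$

*Proof.*

**Step 1: Concentration.** We first show that, in the original bases,
$$\|\hat Q-Q\|+\|\hat A-A\|+\|\hat y-y\|+\sup_{\pi\in\Pi}\|\hat a_\pi-a_\pi\|=O_p(\omega_n). \tag{7}$$
Let $W$ be a random $d_1\times d_2$ matrix such that $\|W\|$, $\|\mathbb E[WW^\top]\|$ and $\|\mathbb E[W^\top W]\|$ are all at most $v$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6), applied to the independent summands $(W_i-\mathbb EW)/n$, gives
$$\Pr\{\|(E_n-\mathbb E)W\|\ge x\}\le(d_1+d_2)\exp\Big(-\frac{nx^2}{2v+4vx/3}\Big),\qquad x\ge0.$$
We may take $v=C\zeta^2$ for each of $W=\psi\psi^\top$, $\psi\phi^\top$ and $h_\pi$. For the first two, this follows from Assumption 1(i) through bounds such as $\mathbb E[\|\phi\|^2\psi\psi^\top]\preceq\zeta^2Q$. For the third, it follows from $\|h_\pi\|\le C\zeta$ and $\zeta\ge c$.

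Take $x=\lambda\omega_n$ for a constant $\lambda$. By (4), each tail probability is at most $2n^{1-c\lambda^2}$. The set $\Theta$ has an $n^{-\nu-1}$-net of size at most $Cn^{d(\nu+1)}$. For $\lambda$ large, a union bound therefore controls $\hat Q$, $\hat A$ and all the $\hat a_\pi$ on the net. Moving from the net to all of $\Theta$ costs at most $CK^\nu n^{-\nu-1}\le C/n$. Finally, $\mathbb E\|\hat y-y\|^2\le\zeta^2B^2/n$, and Markov's inequality completes the proof of (7).

**Step 2: Perturbation.** Pass to normalized bases, and let $u$ be the left side of (7) in these bases. The change of basis multiplies each error by at most $C\tau$, so $u=O_p(\tau\omega_n)=o_p(1)$. We may thus assume that $u$ is below any fixed positive constant.

We use two elementary facts:

- If a product has a fixed number of factors of norm $O(1)$, and each factor changes by $O(u)$, then the product changes by $O(u)$. To see this, replace the factors one at a time.
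- If $S$ is symmetric and $\|S-I\|\le1/2$, then $S^{-1}$ and $S^{-1/2}$ are within $2\|S-I\|$ of $I$. To see this, diagonalize $S$.

By (3), $Q=G=I$, $\|A\|=1$ and $\|\bar\beta\|\le\|y\|\le B$. Applying the two facts to the three formulas in (1), from left to right, gives
$$\|\hat G-I\|\le Cu,\qquad \|\hat\beta-\bar\beta\|\le Cu,\qquad |\hat q-q|\le Cu.$$
The intercepts and slopes therefore satisfy
$$|\hat a_\pi^\top\hat\beta-a_\pi^\top\bar\beta|\le u\|\hat\beta\|+\sigma_\pi\|\hat\beta-\bar\beta\|\le Cu(1+\sigma_\pi),$$
$$|\hat\sigma_\pi-\sigma_\pi|\le u\|\hat G^{-1/2}\|+\sigma_\pi\|\hat G^{-1/2}-I\|\le Cu(1+\sigma_\pi).$$
The lemma follows with $e_n=Cu+1/n$. □

**Proof of Theorem 1.** With probability tending to one, the conclusions of Lemma 2 hold and $e_n\le c_0$. Then $\hat s=\sqrt{\rho^2-\hat q}$ lies in $[0,\rho]$, and
$$|\hat s-s|=\frac{|\hat q-q|}{\hat s+s}\le \frac{e_n}{\sqrt{c_0}}.$$
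By Lemma 1(b), (6) and (4), uniformly in $\pi$,
$$|\hat\ell_\pi(\hat s)-m(\pi,\rho)|\le|\hat\ell_\pi(\hat s)-\ell_\pi(\hat s)|+\sigma_\pi\big(|\hat s-s|+s-s_-\big)\le C\tau\zeta(e_n+b_L^2).$$
Since $\hat\pi(\rho)$ maximizes $\hat\ell_\pi(\hat s)$, its regret is at most twice this bound. Finally, $\tau\zeta e_n=O_p(\tau^2\zeta^2\sqrt{\log n/n})$. □

### A.2 PROOF OF THEOREM 2

We work on the event of Lemma 2.

**Step 1: One estimated line exceeds the target.** Choose $\pi^\star$ with $m(\pi^\star,\rho)\ge\delta$. Since $\delta>0$, the vector $\beta=0$ is infeasible at radius $\rho$. Hence $s\le\rho<\|\mathbb E[Y\mid X,Z]\|_{L^2}\le B$. By Lemma 1(b) and (3),
$$\delta\le\ell_{\pi^\star}(s_-)\le a_{\pi^\star}^\top\bar\beta\le B\sigma_{\pi^\star}.$$
For $\pi=\pi^\star$ and $0\le t\le B$, the right side of (6) is therefore at most $C_1e_n\sigma_{\pi^\star}$, where $C_1=(1+B)(1+B/\delta)$. Put
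$$t_0=s_--2C_1e_n,$$
which lies in $[0,B]$ with probability tending to one. On this event,
$$\hat\ell_{\pi^\star}(t_0)\ge\ell_{\pi^\star}(s_-)+2C_1e_n\sigma_{\pi^\star}-C_1e_n\sigma_{\pi^\star}>\delta. \tag{8}$$

**Step 2: The selected line reaches the target at the same point.** We first check that $\hat\rho$ exists. The function $\widehat M$ is continuous because the slopes $\hat\sigma_\pi$ are bounded over $\Pi$. By (8), $\widehat M(\sqrt{\hat q})>\delta$. Bessel's inequality in the sample gives $\hat q+\|\hat G^{1/2}\hat\beta\|^2\le E_nY^2$. Since $\hat a_\pi^\top\hat\beta\le\hat\sigma_\pi\|\hat G^{1/2}\hat\beta\|$, it follows that $\widehat M(\sqrt{E_nY^2})\le0$. So the search interval contains a root.

Let $\hat\rho$ be any root, and write $\hat t=\sqrt{\hat\rho^2-\hat q}$ and $\hat\pi=\hat\pi(\hat\rho)$. Then $\hat\ell_{\pi^\star}(\hat t)\le\widehat M(\hat\rho)=\delta$. Lines are nonincreasing, so (8) forces $\hat t>t_0$. Consequently,
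$$\hat\ell_{\hat\pi}(t_0)\ge\hat\ell_{\hat\pi}(\hat t)=\delta. \tag{9}$$

**Step 3: Transfer to the true demand.** Best approximations from a finite-dimensional space exist, so some $\tilde\beta$ satisfies $\|f_{\tilde\beta}-f_0\|_\infty\le\alpha_K$. The triangle inequality gives $\|g_{\tilde\beta}\|_{L^2}\le\rho+\alpha_K$. Put $s_+=s+\rho\alpha_K/s$. Since $\rho\ge s$, we have $(\rho+\alpha_K)^2\le q+s_+^2$. Therefore
$$
\begin{aligned}
V_{f_0}(\hat\pi)-V_{f_0}(\pi_0)
&\ge a_{\hat\pi}^\top\tilde\beta-C\alpha_K &&\text{(bounded prices)}\\
&\ge \ell_{\hat\pi}(s_+)-C\alpha_K &&\text{(Lemma 1(a))}\\
&\ge \hat\ell_{\hat\pi}(t_0)-C\tau\zeta\,(e_n+s_+-t_0)-C\alpha_K &&\text{(by (6) and (4))}\\
&\ge \delta-C\tau\zeta\,(e_n+b_L^2+\alpha_K) &&\text{(by (9))}.
\end{aligned}
$$
The last line also uses $s_+-t_0=(\rho\alpha_K+b_L^2)/s+2C_1e_n$, together with $\rho\le B$, $s\ge\sqrt{c_0}$ and $\tau\zeta\ge c$. These inequalities hold with probability tending to one, and $\tau\zeta e_n=O_p(\tau^2\zeta^2\sqrt{\log n/n})$. □
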